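# A SHORT PROOF OF THE FINITE-SAMPLE BOUND FOR f-DOMAIN-ADVERSARIAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The f-domain-adversarial bound controls the target risk of a hypothesis by its source risk, a variational discrepancy, and an ideal joint risk. Its population and finite-sample forms are derived here from one deterministic inequality. The loss takes values in [0,1], is symmetric, and satisfies the triangle inequality, and the conjugate φ\* is finite on [0,1]. The population argument is the known one. The simplification is in the finite-sample form, which follows by inserting a ghost sample into the deterministic inequality and applying McDiarmid's inequality once. No estimate of the discrepancy, contraction lemma, or union bound is needed. The resulting bound holds for all hypotheses simultaneously and has no source complexity term and no Lipschitz constant. Symmetry is missing from the original statement, which is false without it. It can be dropped if two arguments in the joint risk are exchanged.

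## References Cited

[1] D. Acuna Marrero, G. Zhang, M. Law, S. Fidler, *Unsupervised domain adaptation with neural networks*, US Patent 11,989,262 B2, 2024.

[2] D. Acuna, G. Zhang, M. T. Law, S. Fidler, *f-Domain-adversarial learning: theory and algorithms*, ICML 2021, arXiv:2106.11344.

[3] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan, *A theory of learning from different domains*, Machine Learning 79, 2010.

[4] Y. Mansour, M. Mohri, A. Rostamizadeh, *Domain adaptation: learning bounds and algorithms*, COLT 2009, arXiv:0902.3430.

[5] Y. Zhang, T. Liu, M. Long, M. I. Jordan, *Bridging theory and algorithm for domain adaptation*, ICML 2019, arXiv:1904.05801.

[6] Z. Wang, Y. Mao, *On f-divergence principled domain adaptation: an improved framework*, NeurIPS 2024, arXiv:2402.01887.

[7] A. Sicilia, K. Atwell, M. Alikhani, S. J. Hwang, *PAC-Bayesian domain adaptation bounds for multiclass learners*, UAI 2022, arXiv:2207.05685.

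[8] C. McDiarmid, *On the method of bounded differences*, Surveys in Combinatorics, 1989.

[9] P. L. Bartlett, S. Mendelson, *Rademacher and Gaussian complexities: risk bounds and structural results*, JMLR 3, 2002.

## CROSS-REFERENCE TO RELATED WORK

This note concerns the generalization bound of [1], stated there for distributions as Theorem 2 and for samples as Theorem 3. The same theorems appear in [2]. The informal equilibrium statement of [1], Theorem 4, is not treated.

## BACKGROUND

A learner with labeled source data and unlabeled target data needs a guarantee on its target error. The usual guarantee, due to Ben-David et al. [3], compares the learner with a hypothesis that does well on both domains. Two triangle inequalities then give a bound in terms of population quantities. In [1, 2] this is extended to f-divergences through the inequality φ\*(t) ≥ t. That argument is only a few lines long, and I have not shortened it.

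Most of the work lies in passing to samples. The standard route, followed in [2, 4, 5, 6], starts from the population bound and estimates its terms one at a time. In [2] this means five deviations: the two halves of the discrepancy, the source risk, and the two halves of the joint risk. The term containing φ\* also requires a Lipschitz assumption and a contraction argument.

The closest precedent for a shorter route is due to Sicilia et al. [7]. Their PAC-Bayesian bound for the 0–1 loss works directly with the samples, so that only the target risk has to be estimated. That idea is used below. On its own it does not give the uniform bound for general losses. The complexity term in [1] measures only disagreements between hypotheses, and it need not control the deviation of the target risk (Example 2). The additional step here is to put the ghost sample of the classical symmetrization argument (see [9]) inside the triangle inequality.

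## DETAILED DESCRIPTION

### Setting

Let $P_s,P_t$ be distributions on a space $X$, with labeling functions $f_s,f_t:X\to Y$. Let $H$ be a nonempty class of functions $X\to Y$. The label set $Y$ is arbitrary. The following two assumptions hold throughout.

* The loss $\ell:Y\times Y\to[0,1]$ satisfies $\ell(a,b)\le \ell(a,c)+\ell(c,b)$.
* The function $\varphi:[0,\infty)\to\mathbb R$ is convex with $\varphi(1)=0$, and $\varphi^*(t)=\sup_{x\ge0}\{xt-\varphi(x)\}$ is finite on $[0,1]$.

As usual, the losses and the suprema and infima over $H$ are assumed measurable. For countable $H$, measurability of the losses suffices.

Write $\mu[u]$ for the mean of $u$ under $\mu$, and $\ell(h,g)$ for the function $x\mapsto\ell(h(x),g(x))$. A sample is identified with its empirical distribution. The source sample $S$ and target sample $T$ are independent. The risks are

$$R_S(h)=P_s[\ell(h,f_s)],\qquad R_T(h)=P_t[\ell(h,f_t)],$$

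and $\hat R_S,\hat R_T$ are the same quantities with $S,T$ in place of $P_s,P_t$.

The discrepancy and the disagreement class of [1, 2] are

$$D^\varphi_{h,H}(\mu\|\nu)=\sup_{g\in H}\big|\mu[\ell(h,g)]-\nu[\varphi^*(\ell(h,g))]\big|,\qquad \ell\circ H=\{\ell(h,g):h,g\in H\}.$$

For $T=(x_1,\dots,x_n)$ drawn i.i.d. from $P_t$, independent uniform signs $\sigma_i$, and $\delta\in(0,1)$, put

$$\hat{\mathfrak R}_T=\mathbb E_\sigma\sup_{u\in\ell\circ H}\frac1n\sum_{i=1}^n\sigma_iu(x_i),\qquad \mathfrak R_T=\mathbb E\,\hat{\mathfrak R}_T,\qquad \varepsilon=\sqrt{\frac{\log(1/\delta)}{2n}}.$$

The source complexity $\mathfrak R_S$ is defined likewise. These complexities are nonnegative, since an expected supremum is at least the supremum of the expectations.

Let $h^*$ minimize $R_S+R_T$ over $H$. Put $\lambda^*=R_S(h^*)+R_T(h^*)$ and $\hat\lambda^*=\hat R_S(h^*)+\hat R_T(h^*)$. Theorem 2 of [1] asserts, for $h\in H$, that

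$$R_T(h)\le R_S(h)+D^\varphi_{h,H}(P_s\|P_t)+\lambda^*.\tag{1}$$

Theorem 3 of [1] takes $\varphi^*$ to be $L$-Lipschitz and both samples to be i.i.d. of size $n$. It asserts that, with probability at least $1-\delta$,

$$R_T(h)\le \hat R_S(h)+D^\varphi_{h,H}(S\|T)+\hat\lambda^*+6\mathfrak R_S+2(1+L)\mathfrak R_T+5\varepsilon.\tag{2}$$

Both statements tacitly require $\ell$ to be symmetric (Example 1), as is assumed explicitly in [4, 6].

The only result quoted in the proofs is the following.

**McDiarmid's inequality [8].** Let $F$ be a measurable function of finitely many independent random variables. Suppose that changing the $i$-th variable changes $F$ by at most $c_i$. Then, with probability at least $1-\delta$,

$$F\le \mathbb EF+\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_i c_i^2}.$$

### Generalization Bounds

For distributions $\mu,\nu,\rho$ on $X$, define

$$\lambda(\mu,\rho)=\inf_{g\in H}\big\{\mu[\ell(f_s,g)]+\rho[\ell(g,f_t)]\big\},\qquad \Delta(\rho,\nu)=\sup_{u\in\ell\circ H}\big\{\rho[u]-\nu[u]\big\}.$$

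When $\ell$ is symmetric,

$$\lambda(P_s,P_t)=\lambda^*\qquad\text{and}\qquad\lambda(S,T)\le\hat\lambda^*.\tag{3}$$

Symmetry is used only in (3). The following lemma is the argument of [3, 2], with the target distribution allowed to differ between its two occurrences.

**Lemma.** *For all distributions $\mu,\nu,\rho$ and all $h\in H$,*

$$\rho[\ell(h,f_t)]\le\mu[\ell(h,f_s)]+D^\varphi_{h,H}(\mu\|\nu)+\lambda(\mu,\rho)+\Delta(\rho,\nu).$$

*Proof.* Taking $x=1$ in the definition of $\varphi^*$ gives $t\le\varphi^*(t)$. Hence, for every $g\in H$,

$$\begin{aligned}
\rho[\ell(h,f_t)]&\le\rho[\ell(h,g)]+\rho[\ell(g,f_t)],\\
\rho[\ell(h,g)]&\le\nu[\varphi^*(\ell(h,g))]+\Delta(\rho,\nu),\\
\nu[\varphi^*(\ell(h,g))]&\le\mu[\ell(h,g)]+D^\varphi_{h,H}(\mu\|\nu),\\
\mu[\ell(h,g)]&\le\mu[\ell(h,f_s)]+\mu[\ell(f_s,g)].
\end{aligned}$$

Add the four lines and take the infimum over $g$. ∎

**Theorem A (population bound).** *Under the assumptions of the Setting, every $h\in H$ satisfies*

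$$R_T(h)\le R_S(h)+D^\varphi_{h,H}(P_s\|P_t)+\lambda(P_s,P_t).$$

*For symmetric $\ell$, this is (1).*

*Proof.* Take $(\mu,\nu,\rho)=(P_s,P_t,P_t)$ in the Lemma. ∎

**Theorem B (finite-sample bound).** *Under the assumptions of the Setting, fix any source sample $S$, and let $T$ consist of $n$ independent draws from $P_t$. With probability at least $1-\delta$, every $h\in H$ satisfies*

$$R_T(h)\le\hat R_S(h)+D^\varphi_{h,H}(S\|T)+\lambda(S,T)+2\mathfrak R_T+2\varepsilon.$$

*For symmetric $\ell$, this implies (2).*

*Proof.* Let $T'=(x_1',\dots,x_n')$ be an independent copy of $T$. Apply the Lemma with $(\mu,\nu,\rho)=(S,T,T')$ and average over $T'$. The left side averages to $R_T(h)$. So, for every $T$ and every $h$,

$$R_T(h)\le\hat R_S(h)+D^\varphi_{h,H}(S\|T)+G,\qquad G:=\mathbb E_{T'}\big[\lambda(S,T')+\Delta(T',T)\big].\tag{4}$$

It remains to bound $F=G-\lambda(S,T)$, which does not depend on $h$.

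The two $\lambda$ terms cancel in $\mathbb EF$, because $T$ and $T'$ have the same law. Exchanging $x_i$ with $x_i'$ preserves their joint law, so

$$\mathbb EF=\mathbb E\,\Delta(T',T)=\mathbb E\sup_{u\in\ell\circ H}\frac1n\sum_{i=1}^n\sigma_i\big(u(x_i')-u(x_i)\big)\le2\mathfrak R_T.\tag{5}$$

Changing one point of $T$ moves any average of a $[0,1]$-valued function by at most $1/n$. It therefore moves each of $\Delta(T',T)$ and $\lambda(S,T)$ by at most $1/n$, and $F$ by at most $2/n$. McDiarmid's inequality gives $F\le2\mathfrak R_T+2\varepsilon$ with probability at least $1-\delta$, which is the stated bound.

To obtain (2), condition on $S$, use (3), and add the remaining nonnegative terms. ∎

This completes the proof of both forms of the bound. The table compares the two routes to the finite-sample form.

| | Route of [2] | Theorem B |
|---|---|---|
| Deviations controlled | five | one |
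| Estimate of the discrepancy | needed | not needed |
| Lipschitz assumption and contraction | needed | not needed |
| Source sample | i.i.d. | arbitrary |
| Remainder | $6\mathfrak R_S+2(1+L)\mathfrak R_T+5\varepsilon$ | $2\mathfrak R_T+2\varepsilon$ |

### Other Readings of the Statement

The notation of [1] can be read in several ways, and the same argument covers each of the following.

*Empirical minimizer.* In [6], $\hat\lambda^*$ is read as $\min_{g\in H}\{\hat R_S(g)+\hat R_T(g)\}$. For symmetric $\ell$ this equals $\lambda(S,T)$, so Theorem B already proves that stronger reading.

*Empirical complexity.* Changing one point of $T$ moves $\hat{\mathfrak R}_T$ by at most $1/n$. Thus $F-2\hat{\mathfrak R}_T$ has mean at most $0$ and differences at most $4/n$. Theorem B therefore also holds with remainder $2\hat{\mathfrak R}_T+4\varepsilon$.

*Population joint risk.* The display in [1] prints the joint risk without its hat. Let $S$ consist of $n$ independent draws from $P_s$. An expected infimum is at most the infimum of the expectations, so $\mathbb E\lambda(S,T')\le\lambda(P_s,P_t)$. By (5), $G-\lambda(P_s,P_t)$ has mean at most $2\mathfrak R_T$, and it has differences at most $1/n$ in each of the $2n$ sample points.

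By (4) and McDiarmid's inequality, the bound holds with joint risk $\lambda(P_s,P_t)$ and remainder $2\mathfrak R_T+\sqrt2\,\varepsilon$. Subtracting $2\hat{\mathfrak R}_T$ first raises the target differences to $3/n$ and gives the remainder $2\hat{\mathfrak R}_T+\sqrt{10}\,\varepsilon$. Every coefficient of $\varepsilon$ obtained here is below $5$.

*A single hypothesis.* If $h$ is fixed before $T$ is drawn, the approach of [7] suffices. The Lemma with $(\mu,\nu,\rho)=(S,T,T)$ gives

$$\hat R_T(h)\le\hat R_S(h)+D^\varphi_{h,H}(S\|T)+\lambda(S,T).$$

McDiarmid's inequality gives $R_T(h)\le\hat R_T(h)+\varepsilon$ with probability at least $1-\delta$. The whole remainder is then $\varepsilon$.

### Two Examples

Neither example is needed for the proofs. In both, $P_s=P_t$ is uniform on $[0,1]$.

**Example 1 (the printed statements need symmetry).** Let $Y=\{0,1\}$ and $\ell(a,b)=\max(a-b,0)$, which satisfies the triangle inequality. Let $\varphi(x)=|x-1|$, so that $\varphi^*(t)=t$ on $[0,1]$. Let $H$ consist of the two constant functions, with $f_s\equiv1$ and $f_t\equiv0$.

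For $h\equiv1$, the target risk is $1$, while the source risk and the discrepancy are $0$. The hypothesis $h^*\equiv0$ gives $\lambda^*=\hat\lambda^*=0$. So (1) reads $1\le0$. The class $\ell\circ H$ consists of the constants $0$ and $1$ and has complexity at most $1/(2\sqrt n)$, so (2) also fails for large $n$. In contrast, $\lambda(P_s,P_t)=1$, and Theorem A holds with equality.

**Example 2 (the target risk cannot be estimated separately).** Let $\mathcal A$ be the countable family of finite unions of open intervals with rational endpoints. Put

$$Y=\{*\}\cup(\mathcal A\times\{0,1\}),\qquad f_t\equiv *,\qquad H=\{h_A:A\in\mathcal A\},\qquad h_A(x)=(A,\mathbf 1_A(x)).$$

Let $\ell$ be $0$ on equal labels, $1/2$ between $*$ and any label $(A,1)$, and $1$ otherwise. This is a metric, since its nonzero values lie in $[1/2,1]$.

Distinct hypotheses are at distance $1$ at every point. So $\ell\circ H$ again consists of two constants, and $\mathfrak R_T\le1/(2\sqrt n)$. However, every sample is covered by sets $A$ of arbitrarily small measure. For these sets, $\hat R_T(h_A)=1/2$ and $R_T(h_A)=1-P_t(A)/2$. Hence, for every $n$,

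$$\sup_{h\in H}\{R_T(h)-\hat R_T(h)\}=\tfrac12.$$

The single-hypothesis argument therefore cannot be made uniform by bounding this deviation with $\mathfrak R_T$. (For binary labels and the 0–1 loss the obstacle does not arise.) In Theorem B, the target labels enter the remainder only through $\lambda(S,T')$ and $\lambda(S,T)$, whose means cancel.

## What is proved is:

**1.** For a $[0,1]$-valued loss satisfying the triangle inequality, with $\varphi(1)=0$ and $\varphi^*$ finite on $[0,1]$, the finite-sample bound holds for all $h\in H$ simultaneously, with joint risk $\lambda(S,T)$ and remainder $2\mathfrak R_T+2\varepsilon$. The target sample is i.i.d., and the source sample is any sample independent of it.

**2.** Under the assumptions of claim 1, with the loss also symmetric, Theorem 3 of [1] follows from one deterministic inequality, one symmetrization, and one application of McDiarmid's inequality.

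**3.** Under the assumptions of claim 2 on the loss and on $\varphi$, Theorem 2 of [1] is a special case of the same deterministic inequality. For this part, no simplification of the known proof is claimed.

**4.** Without symmetry, Theorems 2 and 3 of [1] can fail as printed. Both hold when the source part of the joint risk is computed with $\ell(f_s,g)$ in place of $\ell(g,f_s)$.
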